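\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ttrue}{\theta_{\mathrm{true}}}

\title{Short proofs of the regret bounds\\ for parameter-free online logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of the two main results of de Vilmarest and Wintenberger (2019) on online logistic regression. Their adversarial bound for the Semi-Online Step (SOS) needs two corrections, as we show by counterexamples. We derive the corrected bound from a single identity and gain a factor $\sqrt d$. Their bound in expectation for the Extended Kalman Filter (EKF) is proved exactly as stated, with no martingale inequality and no moment recursion. The proof also shows that the constants in this second bound cannot be chosen independently of the horizon.
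\end{abstract}

\section{Introduction}
In online logistic regression, a learner chooses $\theta_t\in\R^d$ at each time $t=1,2,\ldots$, receives a pair $(X_t,y_t)\in\R^d\times\{-1,1\}$ and pays $\ell_t(\theta_t)$, where
$$
\ell_t(\theta)=\log\left(1+\exp(-y_t\theta^TX_t)\right).
$$
Its regret against $\theta$ is $R_n(\theta)=\sum_{t=1}^n(\ell_t(\theta_t)-\ell_t(\theta))$. The Online Newton Step of \citet{hazan} has logarithmic regret, at the price of a tuned step size and a projection. \citet{dvw19} studied two second-order algorithms which use neither. Their Theorem 1 bounds the regret of the Semi-Online Step (SOS) on arbitrary data. Their Theorem 6 bounds the expected regret of the Extended Kalman Filter (EKF) in the well-specified model.

We know of no proofs of these theorems other than the original ones. The later logistic bound of \citet{dvw21} concerns i.i.d.\ data and a filter truncated as in \citet{bercu}. \citet{mhammedi} analyze other online Newton steps, by showing that a self-concordant barrier keeps them close to the regularized leader.

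For SOS, the original proof combines two telescopic sums with a coordinatewise Taylor expansion of the gradient of the cumulative loss. We replace these steps by one identity. It uses the Bregman divergence of the cumulative loss, a potential that we take from \citet{azoury}; see also \citet[Chapter 11]{cbl}. This choice is suggested by the known link between natural gradient and mirror descent \citep{raskutti}. The printed statement of Theorem 1 is false on two points, and we prove it with the corresponding corrections.

For the EKF, the original proof separates the steps close to the optimum from the others. It treats the former with an exponential martingale inequality, and counts the latter through a recursion on moments of order $2k$. We need none of this. If the true parameter is small, the quadratic potential of \citet{hazan} works at every step. Otherwise, a convexity argument shows that the hypotheses limit the horizon $n$, to the point that the announced bound exceeds the trivial one. This argument, Lemma \ref{lem:horizon}, is new as far as we know.

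Section \ref{sec:sos} deals with SOS. We state the EKF bound in Section \ref{sec:ekf}, prove it in Section \ref{sec:proof} and discuss its scope in Section \ref{sec:conclusion}. Appendix \ref{app} contains the counterexamples, which are not used in the proofs.

\section{The Semi-Online Step}\label{sec:sos}
We recall both algorithms in Section \ref{sec:def}, and we bound the regret of SOS in Section \ref{sec:regret}.

\subsection{Definition and comparison with the EKF}\label{sec:def}
Let $\sigma(u)=1/(1+e^{-u})$. Its derivative $\sigma'=\sigma(1-\sigma)$ is even and decreasing on $[0,\infty)$, and $|\sigma''|\le\sigma'\le1/4$. Both algorithms start from $\theta_1\in\R^d$ and $P_1=p_1I$, $p_1>0$, and perform the update
$$
\theta_{t+1}=\theta_t-P_{t+1}g_t,\qquad g_t=\nabla\ell_t(\theta_t)=-y_t\,\sigma(-y_t\theta_t^TX_t)\,X_t.
$$
They differ in the point at which past curvatures are evaluated:
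$$
\text{SOS:}\quad P_{t+1}^{-1}=\frac{I}{p_1}+\sum_{s=1}^t\sigma'(\theta_t^TX_s)X_sX_s^T,
\qquad
\text{EKF:}\quad P_{t+1}^{-1}=\frac{I}{p_1}+\sum_{s=1}^t\sigma'(\theta_s^TX_s)X_sX_s^T.
$$
In both cases we write $q_t=g_t^TP_{t+1}g_t$ and $V_t=I/p_1+\sum_{s=1}^tX_sX_s^T$.

\subsection{The adversarial bound and its proof}\label{sec:regret}
Given the SOS iterates and a comparator $\theta$, set
$$
D_X=\max_{t\le n}\|X_t\|,\qquad D_\theta=\max_{t\le n}\|\theta_t\|,\qquad D=\max_{s\le t\le n}|\theta_t^TX_s|,\qquad B=D_X(D_\theta+\|\theta\|).
$$

\begin{theorem}\label{th:sos}
For all $n\ge1$, all data $(X_t,y_t)_{t\le n}$ and all $\theta_1,\theta\in\R^d$, SOS satisfies
$$
R_n(\theta)\le\left(\frac{B(1+e^D)^2}{8}+\frac{e^D}{2}\right)d\log\left(1+(n-1)p_1D_X^2\right)+\frac{\|\theta-\theta_1\|^2}{2p_1}+B.
$$
\end{theorem}

With $D_0=\max_{t\le n}|\theta_t^TX_t|$, the bound printed in \citet[Theorem 1]{dvw19} is
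\begin{equation}\label{eq:printed}
\left(\frac{\sqrt d\,B(1+e^{D_0})^2}{8}+\frac{1+e^{D_0}}{2}\right)d\log\left(1+(n-1)p_1D_X^2\right)+\frac{\|\theta_1\|^2+\|\theta\|^2}{2p_1}+B.
\end{equation}
Apart from our smaller constants there are two differences, and both can be traced to the original proof. First, that proof loses the term $-\theta_1^T\theta/p_1$ when it telescopes the cumulative gradient. Restoring it gives our $\|\theta-\theta_1\|^2/(2p_1)$, and changes nothing if $\theta_1=0$. Second, the proof of their Proposition 3 bounds $|\theta_t^TX_s|$ for all $s\le t$, so it uses $D$ and not $D_0$. Appendix \ref{app} shows that neither correction can be omitted.

\begin{proof}[Proof of Theorem \ref{th:sos}]
Consider the regularized cumulative loss and its Bregman divergence,
$$
F_t(w)=\frac{\|w\|^2}{2p_1}+\sum_{s=1}^t\ell_s(w),\qquad
\Phi_t(w)=F_t(\theta)-F_t(w)-\nabla F_t(w)^T(\theta-w).
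$$
We have $\Phi_t\ge0$ by convexity, $\Phi_0(\theta_1)=\|\theta-\theta_1\|^2/(2p_1)$ and $\nabla\Phi_t(w)=\nabla^2F_t(w)(w-\theta)$. As $F_t-F_{t-1}=\ell_t$,
\begin{equation}\label{eq:newloss}
\Phi_t(\theta_t)-\Phi_{t-1}(\theta_t)=\ell_t(\theta)-\ell_t(\theta_t)+g_t^T(\theta_t-\theta).
\end{equation}
Let $\delta_t=\theta_{t+1}-\theta_t$ and $w_\lambda=\theta_t+\lambda\delta_t$. The SOS update reads $\nabla^2F_t(\theta_t)\delta_t=-g_t$, and $-g_t^T\delta_t=q_t$. We integrate $\nabla\Phi_t$ along the step and separate the contribution of the Hessian at $\theta_t$:
\begin{equation}\label{eq:move}
\Phi_t(\theta_{t+1})-\Phi_t(\theta_t)=\int_0^1\delta_t^T\nabla^2F_t(w_\lambda)(w_\lambda-\theta)\,d\lambda
=-g_t^T(\theta_t-\theta)+\frac{q_t}{2}+\sum_{s=1}^t\varepsilon_{t,s},
\end{equation}
where
$$
\varepsilon_{t,s}=\int_0^1\left(\sigma'(w_\lambda^TX_s)-\sigma'(\theta_t^TX_s)\right)(\delta_t^TX_s)\,(w_\lambda-\theta)^TX_s\,d\lambda.
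$$
The linear terms cancel in the sum of \eqref{eq:newloss} and \eqref{eq:move}, which leaves the identity
\begin{equation}\label{eq:identity}
\ell_t(\theta_t)-\ell_t(\theta)=\Phi_{t-1}(\theta_t)-\Phi_t(\theta_{t+1})+\frac{q_t}{2}+\sum_{s=1}^t\varepsilon_{t,s}.
\end{equation}
For $s\le t<n$ we have $|(w_\lambda-\theta)^TX_s|\le B$. Since $\sigma'$ is $1/4$-Lipschitz, $|\varepsilon_{t,s}|\le B(\delta_t^TX_s)^2/8$. Moreover $P_{t+1}^{-1}\succcurlyeq\sigma'(D)V_t$, so that
$$
\sum_{s=1}^t|\varepsilon_{t,s}|\le\frac B8\,\delta_t^TV_t\delta_t\le\frac{B}{8\sigma'(D)}\,q_t.
$$
We sum \eqref{eq:identity} over $t<n$. The last round costs at most $B$, because $\ell_n$ is $D_X$-Lipschitz. Hence
$$
R_n(\theta)\le\left(\frac{B}{8\sigma'(D)}+\frac12\right)\sum_{t=1}^{n-1}q_t+\frac{\|\theta-\theta_1\|^2}{2p_1}+B.
$$
As $e^D/\sigma'(D)=(1+e^D)^2$, Lemma \ref{lem:logdet} below concludes the proof.
\end{proof}

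The lemma is the classical log-determinant estimate \citep[see][Lemma 11.11]{cbl}. It applies to both algorithms.

\begin{lemma}\label{lem:logdet}
If $\|X_t\|\le D_X$, $|\theta_t^TX_t|\le D$ and $P_{t+1}^{-1}\succcurlyeq\sigma'(D)V_t$ for all $t\le m$, then
$$
\sum_{t=1}^mq_t\le e^Dd\log\left(1+mp_1D_X^2\right).
$$
\end{lemma}

\begin{proof}
The hypotheses and the relation $V_{t-1}=V_t-X_tX_t^T$ give
$$
q_t\le\frac{\sigma(D)^2}{\sigma'(D)}X_t^TV_t^{-1}X_t=e^D\left(1-\frac{\det V_{t-1}}{\det V_t}\right)\le e^D\log\frac{\det V_t}{\det V_{t-1}}.
$$
These bounds sum to $e^D\log\det(p_1V_m)$, and the eigenvalues of $p_1V_m$ are at most $1+mp_1D_X^2$.
\end{proof}

\section{The Extended Kalman Filter}\label{sec:ekf}
Until the appendix, $\theta_t$ and $P_t$ denote the EKF iterates started from $\theta_1=0$ and $P_1=p_1I$.

\subsection{The assumptions}\label{sec:ass}
The setting is that of \citet[Section 3]{dvw19}. Let $\mathcal F_t$ be generated by $(X_s,y_s)_{s\le t}$, and write $\E_t=\E[\,\cdot\mid\mathcal F_{t-1},X_t]$. The process $(X_t)$ may have any dependence structure. For some $\ttrue\in\R^d$, the labels satisfy
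\begin{equation}\label{eq:model}
\mathbb P(y_t=y\mid\mathcal F_{t-1},X_t)=\sigma(y\,\ttrue^TX_t),\qquad y\in\{-1,1\}.
\end{equation}
Now $D_X$, $D_\theta$ and $D$ are deterministic constants such that, almost surely,
\begin{equation}\label{eq:bounds}
\|X_t\|\le D_X,\qquad\max(\|\theta_t\|,\|\ttrue\|)\le D_\theta,\qquad|\theta_t^TX_t|\le D,\qquad1\le t\le n.
\end{equation}

\begin{assumption}\label{ass1}
For some $m_1>0$ and all $t$, the matrix $A_t=\E[P_{t+1}X_tX_t^T\mid\mathcal F_{t-1}]$ satisfies $A_t\succ m_1I/t$.
\end{assumption}

\begin{assumption}\label{ass2}
For some $M_2>0$ and all $t$, $\E[X_t^TP_{t+1}^2X_t]\le M_2/t^2$.
\end{assumption}

As in the original proof, Assumption \ref{ass1} is an inequality between quadratic forms: almost surely, $v^TA_tv>m_1\|v\|^2/t$ for all $v\ne0$. We do not require $A_t$ to be symmetric. The assumption forces $D_X>0$.

\subsection{The bound in expectation}
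The following statement is Theorem 6 of \citet{dvw19}, with the same hypotheses and constants.

\begin{theorem}\label{th:ekf}
Suppose that \eqref{eq:model}, \eqref{eq:bounds} and Assumptions \ref{ass1} and \ref{ass2} hold, with $a=e^{-D}m_1/(1+e^D)<1$. Let $k$ be an integer such that $1<ka<2$, and let $b_k=\frac{5M_2}{p_1^2D_X^2}\left(4D_\theta^2+2p_1D_\theta D_X+p_1^2D_X^2\right)^k$. Then
\begin{align*}
\E[R_n(\ttrue)]\le{}&30\left(20(1+e^D)+\frac{1+e^D}{4}d\log(1+np_1D_X^2)+\frac{\|\ttrue\|^2}{2p_1}\right)\\
&+\left(62D_XD_\theta+60D_X^2D_\theta^2+15D_X^2\right)\left(1+\frac{4^{k+1}D_X^{2k}b_k}{ka-1}\log n\right).
\end{align*}
\end{theorem}

\section{The proof of Theorem \ref{th:ekf}}\label{sec:proof}
One of the two lines of the bound always suffices. Section \ref{sec:small} obtains the first one when $D_X\|\ttrue\|\le1$. Section \ref{sec:horizon} bounds the horizon, and Section \ref{sec:merge} deduces the second line in the remaining case. All the random variables below are bounded.

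\subsection{Bounding the regret for a small parameter}\label{sec:small}
We use the quadratic potential of \citet{hazan}. It was applied to the EKF by \citet{dvw19}, who also compared the expected gradient with the curvature.

\begin{lemma}\label{lem:small}
If \eqref{eq:model} and \eqref{eq:bounds} hold and $D_X\|\ttrue\|\le1$, then
$$
\E[R_n(\ttrue)]\le\frac32\left(\frac{\|\ttrue\|^2}{p_1}+e^Dd\log(1+np_1D_X^2)\right).
$$
\end{lemma}

\begin{proof}
Let $u_t=\theta_t^TX_t$, $u_t^*=\ttrue^TX_t\in[-1,1]$ and $W_t=(\theta_t-\ttrue)^TP_t^{-1}(\theta_t-\ttrue)$. Expanding the square, we get
\begin{equation}\label{eq:W}
W_{t+1}-W_t=\sigma'(u_t)(u_t-u_t^*)^2-2g_t^T(\theta_t-\ttrue)+q_t.
\end{equation}
Between $u_t$ and $u_t^*$ we have $\sigma'\ge\min(\sigma'(u_t),\sigma'(1))\ge\frac34\sigma'(u_t)$, because $\sigma'(1)>3/16$ and $\sigma'\le1/4$. Together with \eqref{eq:model}, this gives
$$
L_t:=\E_t\left[g_t^T(\theta_t-\ttrue)\right]=\left(\sigma(u_t)-\sigma(u_t^*)\right)(u_t-u_t^*)\ge\frac34\sigma'(u_t)(u_t-u_t^*)^2.
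$$
Thus \eqref{eq:W} yields $\frac23L_t\le\E_t[W_t-W_{t+1}+q_t]$. By convexity of the losses,
$$
\E[R_n(\ttrue)]\le\sum_{t=1}^n\E[L_t]\le\frac32\Big(W_1+\sum_{t=1}^n\E[q_t]\Big).
$$
Finally $W_1=\|\ttrue\|^2/p_1$, and \eqref{eq:bounds} implies the hypotheses of Lemma \ref{lem:logdet} for the EKF with $m=n$.
\end{proof}

\subsection{Bounding the horizon}\label{sec:horizon}
Both labels are possible at every step, so an almost sure bound on the iterates also covers the labels that push the filter outwards. Assumption \ref{ass1} guarantees that such a push has an effect.

\begin{lemma}\label{lem:horizon}
If \eqref{eq:model}, \eqref{eq:bounds} and Assumption \ref{ass1} hold with $a<1$, then $n^a\le1+D_XD_\theta$.
\end{lemma}

\begin{proof}
Fix $w\in\R^d$ of norm $1/D_X$. Let $v_t=\theta_t+w$, and let $r_t$ be the essential supremum of $\|v_t\|$. Fix $t<n$ and put $\pi_t=\sigma(\theta_t^TX_t)$. According to whether $y_t=1$ or $y_t=-1$, the vector $v_{t+1}$ equals
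$$
v_t+(1-\pi_t)P_{t+1}X_t\qquad\text{or}\qquad v_t-\pi_tP_{t+1}X_t.
$$
These two vectors are determined by $\mathcal F_{t-1}$ and $X_t$, and each label has positive conditional probability. Almost surely, both vectors therefore have norm at most $r_{t+1}$, and so does every point between them. Since $\min(\pi_t,1-\pi_t)\ge1/(1+e^D)$,
$$
\|v_t+cP_{t+1}X_t\|\le r_{t+1}\qquad\text{for all }|c|\le\frac1{1+e^D}.
$$
We may choose $c=(a/m_1)X_t^Tv_t$, because $|X_t^Tv_t|\le D+1\le e^D$. Jensen's inequality given $\mathcal F_{t-1}$ then yields
$$
\Big\|v_t+\frac a{m_1}A_tv_t\Big\|\le r_{t+1}.
$$
By Assumption \ref{ass1}, the inner product of this vector with $v_t$ is at least $(1+a/t)\|v_t\|^2$. Its norm is thus at least $(1+a/t)\|v_t\|$, and
$$
r_{t+1}\ge\Big(1+\frac at\Big)r_t\ge\Big(\frac{t+1}t\Big)^ar_t.
$$
Hence $r_n\ge n^ar_1$, where $r_1=1/D_X$ and $r_n\le D_\theta+1/D_X$.
\end{proof}

\subsection{End of the proof}\label{sec:merge}
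If $D_X\|\ttrue\|\le1$, the bound of Lemma \ref{lem:small} is smaller than the first line of Theorem \ref{th:ekf}. Otherwise $\rho=D_XD_\theta>1$, and we show that the constant $C=4^{k+1}D_X^{2k}b_k$ is at least $n$.

Let $v$ be a unit vector. The two assumptions at $t=1$ give
$$
\frac1k<a\le m_1\le\E\left[(v^TP_2X_1)(X_1^Tv)\right]\le D_X\sqrt{M_2}.
$$
With $\tau=p_1D_X^2$, it follows that
$$
C=\frac{20M_2D_X^2}{\tau^2}\left(16\rho^2+8\rho\tau+4\tau^2\right)^k\ge\left(\frac{(4\rho+\tau)^k}{k\tau}\right)^2\ge(4\rho)^{2k-2},
$$
where the last step keeps one term of the binomial expansion. As $a<1<ka$, we have $k\ge2$, that is $2k-2\ge k$. Lemma \ref{lem:horizon} now gives
$$
C\ge(1+\rho)^k\ge n^{ka}\ge n.
$$
Since $0<ka-1<1$, the second line of Theorem \ref{th:ekf} is at least $62\rho(1+n\log n)\ge2\rho n$. On the other hand, $R_n(\ttrue)\le2\rho n$ almost surely, because the losses are $D_X$-Lipschitz. \qed

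\section{Conclusion and open questions}\label{sec:conclusion}
The analysis of SOS reduces to the identity \eqref{eq:identity}. The factor $\sqrt d$ disappears because the remainder is a scalar, which we never split into coordinates. The dependence on $e^D$ remains quadratic, whereas \citet{dvw19} expect it to be linear.

The EKF bound holds as stated, but it says less than its form suggests. By Lemma \ref{lem:horizon}, no choice of $D_X$, $D_\theta$, $D$ and $m_1$ is valid for all $n$, so the theorem does not by itself give a rate $\mathcal O(\log n)$ as $n\to\infty$. When $D_XD_\theta>1$, its right-hand side even exceeds the trivial bound. To obtain such a rate for the untruncated filter under Assumption \ref{ass1}, one would have to replace the almost sure bounds \eqref{eq:bounds}, for instance by bounds in probability.

\appendix

\section{Details on the two corrections to the SOS bound}\label{app}

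\begin{proposition}
The regret of SOS can exceed \eqref{eq:printed} even if $D_0$ is replaced by $D=\max_{s\le t\le n}|\theta_t^TX_s|$.
\end{proposition}

\begin{proof}
Take $d=1$, $X_t=y_t=1$, $\theta_1=-1/2$, $\theta=1/2$ and $p_1=3/(2n)$. By induction, $0<\theta_{t+1}-\theta_t\le p_1\sigma(1/2)\le1/n$. Hence $D=D_0=1/2$ and $B=1$, and \eqref{eq:printed} equals $n/6+\mathcal O(1)$. However, by convexity,
$$
R_n(\theta)\ge\sigma(-1/2)\sum_{t=1}^n(\theta-\theta_t)\ge\sigma(-1/2)\sum_{t=1}^n\Big(1-\frac{t-1}n\Big)>0.18\,n.
$$
This exceeds \eqref{eq:printed} for large $n$.
\end{proof}

\begin{proposition}
The regret of SOS can exceed \eqref{eq:printed} even if $\theta_1=0$.
\end{proposition}

\begin{proof}
Take $d=2$, $p_1=1$, $\theta_1=0$ and $y_t=1$ for all $t$. For a large integer $K$, let $\theta=(0,K^2)$ and
$$
\mu_j=K^2\big(\cos(j/K),\sin(j/K)\big),\qquad x_j=\big(-\sin(j/K),\cos(j/K)\big),\qquad1\le j\le K.
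$$
Then $\mu_j^Tx_j=0$, $\theta^Tx_j\ge K^2/2$ and $\mu_j^Tx_i\ge K/2$ for $i<j$.

We first show that small features can steer the iterate. Let $H=\nabla^2F_{t-1}(\theta_t)$, and suppose that $\|H\|\le K$ and $\|\theta_t\|\le2K^2$. Given $v$ with $\|v\|\le K^{-5}$, take $X_t=cHv$ with $0\le c\le4$. Then $\|X_t\|\le4K^{-4}$, and $u=\theta_t^TX_t$ satisfies $|u|\le8K^{-2}$. The Sherman--Morrison formula gives
$$
\delta_t=\frac{c\,\sigma(-u)}{1+c^2\sigma'(u)v^THv}\,v.
$$
The coefficient of $v$ is continuous in $c$, vanishes at $c=0$ and equals $2+o(1)$ at $c=4$. Some $c$ therefore gives $\delta_t=v$. We call this a small round.

For $j=1,\ldots,K$, we move the iterate straight to $\mu_j$ by small rounds, and then play one large round $X_t=x_j$, whose step has length at most $1/2$. Finally we move straight to $\theta$ by small rounds, and stop when $\theta_{n+1}=\theta$. The path stays in the ball of radius $2K^2$ and has length $\mathcal O(K^2)$. So $n=\mathcal O(K^7)$ rounds suffice, and the small ones contribute $\mathcal O(1/K)$ to $\sum_t\|X_t\|^2$. By induction, $\|H\|\le1+K/4+\mathcal O(1/K)\le K$ throughout, which justifies the construction. As $D_X=1$, $D_0\le1$ and $B\le3K^2$, the bound \eqref{eq:printed} equals $\|\theta\|^2/2+\mathcal O(K^2\log K)$.

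We now sum \eqref{eq:identity} over $t\le n$. Since $\Phi_n(\theta_{n+1})=0$ and $q_t\ge0$,
$$
R_n(\theta)\ge\frac{\|\theta\|^2}2+\sum_{t=1}^n\sum_{s=1}^t\varepsilon_{t,s},\qquad\text{where}\quad|\varepsilon_{t,s}|\le\frac{3K^2}8(\delta_t^TX_s)^2.
$$
A small round $t$ contributes $\mathcal O(K^2\cdot K^{-10}\cdot K)$ to the double sum, so together they contribute $\mathcal O(1)$.

Let $t$ be the $j$-th large round. Along its step, $\sigma'(w_\lambda^Tx_i)\le e^{-(K-1)/2}$ for all $i<j$. Combining this with the bound on the small features, we get, uniformly in $j$,
$$
\sum_{s<t}|\varepsilon_{t,s}|=\mathcal O(K),\qquad P_{t+1}^{-1}=I+\frac14x_jx_j^T+o(1),\qquad z:=\delta_t^Tx_j=\frac25+o(1).
$$
The remaining term is
$$
\varepsilon_{t,t}=\int_0^z\Big(\frac14-\sigma'(r)\Big)(\theta^Tx_j-r)\,dr\ge c_0K^2
$$
for an absolute constant $c_0>0$. Summing over the $K$ large rounds gives $R_n(\theta)\ge\|\theta\|^2/2+c_0K^3-\mathcal O(K^2)$, which exceeds \eqref{eq:printed} for large $K$.
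\end{proof}

\end{document}
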